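\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{dsfont}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathds{A}}
\newcommand{\FIN}{\mathsf{FIN}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\dt}{\mathrm{dt}}
\newcommand{\fn}{\mathrm{F}}

\begin{document}

\title{Disjunction and Auxiliary Arity Are Independent\\ in Logic Programs over Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Under the general stable model semantics, logic programs can be strengthened by disjunctive heads or by auxiliary symbols of larger arity. This paper proves, without complexity assumptions, that over finite structures neither device can replace the other. For every $k$, some disjunctive program whose intensional predicates are at most unary is equivalent to no normal program with auxiliary predicates and functions of arity at most $k$. The previously known gap in arity was a factor of two. Conversely, for every $n\ge1$, some normal program with auxiliary predicates of arity $n+1$ is equivalent to no disjunctive program with auxiliary symbols of arity at most $n$. Together with a separation of functions from predicates, this determines all inclusions among the classes of normal and disjunctive programs with a positive bound on auxiliary arity. The second result extends to second-order logic: for all $j,n\ge1$, some existential sentence of arity $n+1$ is equivalent over finite structures to no sentence with $j$ blocks of quantifiers of arity at most $n$. As in Ajtai's theorem, which concerns $j=1$, the input vocabularies depend on the parameters.
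\end{quote}
\end{abstract}

\section{Introduction}

In answer set programming, a problem is described by a logic program and its solutions are the stable models~\cite{GL88}. Under the general stable model semantics~\cite{FLL11}, a program defines a class of structures just as a sentence of classical logic does. A programmer who needs more expressive power has two basic options. One is to put disjunctions in the heads of rules, which makes stable models harder to check. The other is to introduce auxiliary symbols of larger arity, which increases the number of ground atoms to be searched over. This paper asks whether one of these costs can be paid in place of the other.

Zhang and Zhang~\cite{ZZ14} showed that disjunction can always be eliminated over infinite structures, and that it can always be eliminated over finite structures exactly when $\mathrm{NP}=\mathrm{coNP}$. To obtain an unconditional result, they bounded the auxiliary arity. For $n>1$ they found a disjunctive program of auxiliary arity $n$ for which normal programs need arity at least $2n$. Two possibilities remained. Disjunction might be removable at the price of some fixed increase of the auxiliary arity. Also, since disjunction halves the arity in their example, it might offer a general way of lowering the arity of normal programs.

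The second possibility is a case of a question about second-order logic: can the arity of quantified relations be lowered by adding a few quantifier alternations? Ajtai~\cite{Ajt83} proved that the existential fragment has a strict arity hierarchy, using the parity of the size of a relation. Parity cannot answer the question, because it is precisely the property whose arity is halved in~\cite{ZZ14} by one alternation.

We rule out both possibilities and obtain four results. First, for every $m\ge2$ there is a disjunctive program with at most unary intensional predicates and at most $m$-ary input predicates for which, over finite structures, normal programs need auxiliary arity at least $m$ (Theorem~\ref{thm:disj}). So the price of eliminating disjunction is not bounded by any function of the auxiliary arity. Second, for all $j,n\ge1$, existential second-order logic of arity $n+1$ is not contained, over finite structures, in the $j$-th alternation level of second-order logic of arity $n$, even if the latter may quantify over functions (Theorem~\ref{thm:so}). Third, disjunction can make up neither for the loss of one unit of auxiliary arity nor for the loss of auxiliary functions (Theorem~\ref{thm:arity}). Finally, the only inclusions among the program classes of~\cite{ZZ14} with positive arity bounds are the evident ones, over finite and over arbitrary structures (Theorem~\ref{thm:all}). As in~\cite{Ajt83,ZZ14}, the classes range over all input vocabularies, and the separating vocabulary depends on the parameters.

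The main tool is a lower bound for bounded-depth circuits of exponential size (Theorem~\ref{thm:csp}). It shows that such circuits cannot do much better than exhaustive search on constraint satisfaction problems with polynomially many values per variable, provided the constraints have a large enough constant arity.

\section{Preliminaries}

We mostly use the notation of~\cite{ZZ14}. Let $[N]=\{1,\dots,N\}$, and let logarithms have base $2$. A {\em vocabulary} is a finite set of predicates and functions, and is {\em relational} if it has no functions. A {\em property} is a class of structures of one vocabulary $\upsilon$. A sentence with free symbols in $\upsilon$ {\em defines} the property over finite structures if its finite $\upsilon$-models are the finite members of the property. For classes $\Sigma$ and $\Lambda$ of sentences, $\Sigma\le_{\FIN}\Lambda$ means that whatever $\Sigma$ defines over finite structures, $\Lambda$ defines too. Without the subscript, the same is meant over arbitrary structures.

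The class $\Sigma^{1\fn}_{j,n}$ consists of the sentences $\exists\tau_1\forall\tau_2\cdots\mathsf{Q}\tau_j\,\varphi$ with $j$ alternating blocks, where each $\tau_i$ is a finite set of predicate and function variables of arity at most $n$, and $\varphi$ is any first-order formula. The subclass without function variables is $\Sigma^1_{j,n}$.

\subsection{Logic Programs and Stable Models}

A {\em disjunctive program} is a finite set of rules
\begin{equation*}
\zeta_1\wedge\cdots\wedge\zeta_k\rightarrow\zeta_{k+1}\vee\cdots\vee\zeta_l ,
\end{equation*}
with literals in the body and atoms other than equalities in the head. An empty head is written $\bot$. The program is {\em normal} if no head has two or more atoms. The predicates that occur in heads are {\em intensional}.

Given a program $\Pi$ and a structure $\A$, let $\Ins(\A)$ be the set of ground intensional atoms true in $\A$. The {\em reduct} $\Pi^{\A}$ is a set of negation-free ground rules, formed as follows. Take a rule and an assignment that satisfies in $\A$ all its body literals other than the unnegated intensional atoms. Delete those literals and evaluate the terms in what remains. Then $\A$ is a {\em stable model} of $\Pi$ if $\Ins(\A)$ is an inclusion-minimal model of $\Pi^{\A}$.

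By~\cite[Proposition 4]{ZZ13}, the stable models are the models of the sentence
\begin{equation}\label{eq:sm}
\SM(\Pi)\;=\;\varphi\wedge\forall\iota^{\ast}(\iota^{\ast}<\iota\rightarrow\neg\varphi^{\ast}).
\end{equation}
Here $\iota$ lists the intensional predicates, $\iota^{\ast}$ is a matching list of predicate variables, and $<$ is proper inclusion. The first-order formulas $\varphi$ and $\varphi^{\ast}$ say that $\iota$ and $\iota^{\ast}$, respectively, satisfy the reduct.

The class $\DLP_n^{\fn}$ consists of the sentences $\exists\tau\SM(\Pi)$ in which $\Pi$ is a disjunctive program and $\tau$ is a set of predicates and functions of arity at most $n$. If $\tau$ must consist of predicates, we get $\DLP_n$. If $\Pi$ must be normal, we get $\NLP_n^{\fn}$ and $\NLP_n$. The symbols in $\tau$ are {\em auxiliary}, and the others are {\em visible}. A visible predicate may have any arity and may be intensional.

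\subsection{Circuits and Restrictions}

A {\em circuit} has variables or constants at its leaves. Its other nodes are NOT gates, and AND and OR gates of unbounded fan-in. An {\em $(e,s)$-circuit} has at most $s$ nodes, and at most $e$ AND and OR gates on any path. A {\em $(d,S;e,s)$-circuit} is a $(d,S)$-circuit, called the {\em upper part}, in which each leaf is replaced by an $(e,s)$-circuit. It has at most $Ss$ nodes. We always assume $d,e\ge1$ and $S,s\ge2$.

A relational structure with domain $[N]$, $N\ge2$, is a string of bits, one per ground atom. Expanding quantifiers into gates turns a first-order sentence into an $(e,N^e)$-circuit on these bits, where $e$ depends only on the sentence. This remains true if the sentence has further predicates or functions with fixed interpretations. Using one more layer of gates for each second-order block gives the following standard fact.

\begin{prop}\label{prop:circ}
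Let $j,n\ge1$, and let $\psi$ be a sentence of $\Sigma^{1\fn}_{j,n}$ with a relational vocabulary. There is an $e$ such that, on each domain $[N]$ with $N\ge2$, $\psi$ is evaluated by a $(j,S;e,N^e)$-circuit with $\log S=O(N^n\log N)$. If $\psi$ is in $\Sigma^1_{j,n}$, then $\log S=O(N^n)$.
\end{prop}

A {\em $p$-random restriction} of $M$ variables is a pair $\rho=(x,Y)$. The point $x\in\{0,1\}^M$ is uniform, and each variable is put in $Y$ with probability $p$, all independently. For a Boolean function $g$, the function $g|_\rho$ results from fixing the variables outside $Y$ according to $x$. Let $\dt(g)$ be the least depth of a decision tree for $g$. The only circuit lower bound that we quote is the following form of the switching lemma.

\begin{prop}[\cite{HMS23}, Theorem 1.1; see also \cite{Has14,Ros19}]\label{prop:switch}
For every $d\ge1$ there is a constant $c_d\ge1$ with the following property. If $g$ has a $(d,S)$-circuit and $\rho$ is $p$-random with $p=1/(c_d\log^dS)$, then $\Pr[\dt(g|_\rho)\ge\ell]\le2^{-\ell}$ for every integer $\ell\ge1$.
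\end{prop}

The cited theorem bounds the probability by $(p\cdot O_d(\log S')^{d})^{\ell}$ for formulas of depth $d+1$ and size $S'\ge2$. The version above follows by pushing negations to the leaves and unfolding the circuit into a formula of size at most $S^d$.

\section{Bounded-Depth Circuits}

This section proves the two facts about circuits that we need. The first one is a quick consequence of Proposition~\ref{prop:switch}, and is implicit in~\cite{IMP12}. Call a subset of $\{0,1\}^M$ {\em scattered} if no two of its points differ in exactly one coordinate.

\begin{lem}\label{lem:scattered}
If a scattered set is the set of inputs accepted by an $(e,s)$-circuit, then its density in $\{0,1\}^M$ is at most $4\cdot2^{-M/(c_e\log^es)}$.
\end{lem}

\begin{proof}
Let $g$ be the function computed and $\beta$ the density. Put $p=1/(c_e\log^es)$ and $\ell=\lfloor pM\rfloor$. We may assume $\ell\ge1$. Let $\rho=(x,Y)$ be $p$-random. If $g(x)=1$, then flipping any one coordinate of $x$ changes $g$, so $\dt(g|_\rho)\ge|Y|$. The binomial variable $|Y|$ is independent of $x$, and is at least $\ell$ with probability at least $1/2$. Hence $\beta/2\le2^{-\ell}$ by Proposition~\ref{prop:switch}.
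\end{proof}

The second fact concerns constraint satisfaction with $K$ variables, $Q$ values and constraints of arity $r$. The Boolean function $\CSP_r(K,Q)$ has an input bit $x_{\bar v,\bar a}$ for each $\bar v\in[K]^r$ and $\bar a\in[Q]^r$. Informally, this bit tells whether the variables $\bar v$ may take the values $\bar a$. The function is
\begin{equation*}
\bigvee_{f:[K]\to[Q]}\ \bigwedge_{\bar v\in[K]^r}x_{\bar v,f(\bar v)},
\end{equation*}
where $f$ is applied to tuples componentwise. This formula has $Q^K$ terms. We show that extra depth gives almost no saving.

\begin{thm}\label{thm:csp}
For all $d\ge1$ and $0<\delta,\varepsilon<1$ there is an $r$ such that the following holds for every $e\ge1$ and all sufficiently large $K$. If $Q$ is a power of two and $K^{\delta}\le Q\le K$, then $\CSP_r(K,Q)$ has no $(d,Q^{(1-\varepsilon)K};e,K^e)$-circuit.
\end{thm}

The proof follows Rossman's scheme of planting a solution in a random instance and finding a gate that must react to a large part of it~\cite{Ros08,LRR17}. We measure the reaction by monomials, as Chukhin does for hypercliques~\cite{Chu26}. Our application has two special requirements. The number of variables is at least the number of values, so the circuits have exponential size. Moreover, $r$ must not depend on $e$, because the first-order part of a competing sentence is chosen after the property.

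Some notation and a lemma come first. We view Boolean functions as multilinear polynomials over the two-element field, and $\deg$ refers to this representation. For a set $U$ of variables, let
\begin{equation*}
\partial_Ug(x)=\bigoplus_{V\subseteq U}g(x\oplus1_V),
\end{equation*}
where $1_V$ is the characteristic vector of $V$. This is the coefficient of $\prod_{i\in U}y_i$ in the polynomial $y\mapsto g(x\oplus y)$. It is additive in $g$, and does not depend on the coordinates of $x$ in $U$. For uniform $x$, put
\begin{equation*}
I_u(g)=\sum_{|U|=u}\Pr_x[\partial_Ug(x)=1].
\end{equation*}
The next lemma is akin to Tal's bounds on higher-order influences~\cite{Tal17}. Its point is that $e$ appears in the exponent of $\log s$ only.

\begin{lem}\label{lem:deriv}
Let $g$ be a function of $M$ variables with a $(d,S;e,s)$-circuit. Let $u,\ell\ge1$ be integers with $2^{\ell}\ge2SM^u$. Then
\begin{equation*}
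I_u(g)\le\bigl(c_ec_{d+2}(3\ell)^{d+3}\log^es\bigr)^u.
\end{equation*}
\end{lem}

\begin{proof}
We begin with decision trees.

\smallskip
\noindent{\em Claim.} If $\dt(h)\le\ell$, then for every $x$ at most $(2\ell)^u$ sets $U$ of size $u$ satisfy $\partial_Uh(x)=1$.
\smallskip

After a translation we may assume $x=0$, so we are counting the monomials of degree $u$ in $h$. Now $h$ is the sum, over the accepting leaves of the tree, of the products $\prod_{i\in P}y_i\prod_{i\in Z}(1\oplus y_i)$. Here $P$ and $Z$ are the sets of variables answered $1$ and $0$ on the way to the leaf. A leaf is determined by the steps at which the answer is $1$, so at most $\binom{\ell}{w}$ leaves have $|P|=w$. Each of them contributes at most $\binom{\ell-w}{u-w}$ monomials of degree $u$. Summing over $w$ gives $2^u\binom{\ell}{u}\le(2\ell)^u$, as claimed.

Apply to $g$ a $p_1$-random restriction with $p_1=1/(c_e\log^es)$. By Proposition~\ref{prop:switch}, except with probability $S2^{-\ell}$, every leaf of the upper part gets a decision tree of depth less than $\ell$. Writing these trees in disjunctive normal form gives a circuit of depth $d+2$ with at most $S(2^{\ell}+1)+2M\le2^{3\ell}$ nodes. Next apply a $p_2$-random restriction to the remaining variables, with $p_2=1/(c_{d+2}(3\ell)^{d+2})$. The two steps form a $p$-random restriction $\rho=(x,Y)$ with $p=p_1p_2$. By Proposition~\ref{prop:switch} again,
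\begin{equation*}
\Pr[\dt(g|_\rho)\ge\ell]\le(S+1)2^{-\ell}\le M^{-u}.
\end{equation*}

Consider the number of sets $U\subseteq Y$ of size $u$ with $\partial_Ug(x)=1$. As $Y$ is independent of $x$, its expectation is $p^uI_u(g)$. The number never exceeds $M^u$. By the claim, it is at most $(2\ell)^u$ when $\dt(g|_\rho)<\ell$. Thus $p^uI_u(g)\le(2\ell)^u+1\le(3\ell)^u$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Define
\begin{equation*}
\eta=\frac{\varepsilon\delta}{8(d+7)},\qquad r=\Bigl\lceil\frac{16}{\varepsilon\eta}\Bigr\rceil,\qquad t=\lfloor\eta K\rfloor,\qquad S=Q^{(1-\varepsilon)K}.
\end{equation*}
Fix $e$, and let $K$ be large in terms of $d,\delta,\varepsilon,e$. In particular, $1\le t\le K/2$, $Q\ge64$ and $K^e\le S$. Suppose that $\CSP_r(K,Q)$ has a $(d,S;e,K^e)$-circuit.

\smallskip
1. {\em A sparse set of constraints.} There are distinct tuples $\bar v_1,\dots,\bar v_{2K}\in[K]^r$ such that any $t+1$ of them together contain at least $(1-\varepsilon/4)K$ elements of $[K]$. To see this, choose them uniformly and independently. The probability that $t+1$ given tuples lie inside a given set of fewer than $(1-\varepsilon/4)K$ elements is at most
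\begin{equation*}
(1-\varepsilon/4)^{r(t+1)}\le2^{-\varepsilon r\eta K/4}\le2^{-4K}.
\end{equation*}
There are at most $2^{3K}$ ways to choose the indices and the set. Two tuples coincide with probability at most $4K^{2-r}$. So the random choice succeeds with positive probability.

Fix such tuples, and set $x_{\bar v,\bar a}=1$ whenever $\bar v$ is not among them. Write $x_{i,\bar a}$ for $x_{\bar v_i,\bar a}$. We are left with a $(d,S;e,K^e)$-circuit $C$ on $M=2KQ^r$ variables that computes
\begin{equation*}
F=\bigvee_f\ \bigwedge_{i\in[2K]}x_{i,f(\bar v_i)}.
\end{equation*}

\smallskip
2. {\em Planting.} Choose $x\in\{0,1\}^M$ with independent bits, each equal to $1$ with probability $1/Q$. Independently, choose $f:[K]\to[Q]$ uniformly. For $T\subseteq[2K]$, let $U(T)$ be the set of positions $(i,f(\bar v_i))$ with $i\in T$. For each function $g$ of the $M$ variables, define a function $g^{\circ}$ on $\{0,1\}^{2K}$ by
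\begin{equation*}
g^{\circ}(1_T)=g(x\oplus1_{U(T)}).
\end{equation*}
The coefficient in $g^{\circ}$ of the monomial indexed by $T$ is $\partial_{U(T)}g(x)$.

We show that $\deg F^{\circ}>t$ with probability at least $1/2$. The probability that some $f':[K]\to[Q]$ has $x_{i,f'(\bar v_i)}=1$ for at least $2K-t$ indices $i$ is at most
\begin{equation*}
Q^K\cdot4^K\cdot Q^{-(2K-t)}\le4^KQ^{-K/2}\le1/2.
\end{equation*}
Assume that there is no such $f'$. For $w\in\{0,1\}^{2K}$, let $G(w)$ be the value of $F$ after each position $(i,f(\bar v_i))$ of $x$ is overwritten by $w_i$. Then $G(w)=0$ whenever $w$ has at most $t$ ones, so $G$ has no monomial of degree at most $t$. But $G(1,\dots,1)=1$, and therefore $\deg G>t$. Since $F^{\circ}$ is a translate of $G$, it has the same degree.

\smallskip
3. {\em A monomial of intermediate degree.} Let $\gamma$ be an AND or OR gate anywhere in $C$. Let $g_1,\dots,g_k$ be its inputs if it is an OR gate, and their negations otherwise. So $\gamma$ computes $g_1\vee\cdots\vee g_k$ or its negation. Put
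\begin{equation*}
o_i=g_1\vee\cdots\vee g_i,\qquad h_i=g_i\wedge\neg g_1\wedge\cdots\wedge\neg g_{i-1},
\end{equation*}
with $o_0=0$. For $T\subseteq[2K]$, let $\mathcal E(\gamma,T)$ be the event that $\partial_{U(T)}h_i(x)=1$ for some $i$.

If $\deg F^{\circ}>t$, then $\mathcal E(\gamma,T)$ occurs for some $\gamma$ and some $T$ with $t<|T|\le2t$. Indeed, $\deg g^{\circ}\le1\le t$ if $g$ is a variable or a constant, and negation preserves the bound $t$. So some gate $\gamma$ has $\deg g_i^{\circ}\le t$ for all $i$ and $\deg o_k^{\circ}>t$. Take the least $i$ with $\deg o_i^{\circ}>t$. The identities
\begin{equation*}
h_i=o_i\oplus o_{i-1}\quad\text{and}\quad h_i=g_i\cdot(1\oplus o_{i-1})
\end{equation*}
give $t<\deg h_i^{\circ}\le2t$. A monomial of top degree in $h_i^{\circ}$ supplies $T$.

\smallskip
4. {\em Each event is unlikely.} Fix $\gamma$ and $T$, with $t<u\le2t$ for $u=|T|$. At most one $h_i$ is true on any input. Thus, for $J\subseteq[k]$, the function $h_J=\bigvee_{i\in J}h_i$ equals $\bigoplus_{i\in J}h_i$. Whenever $\mathcal E(\gamma,T)$ occurs, exactly half of all sets $J$ satisfy $\partial_{U(T)}h_J(x)=1$. By averaging, there is a fixed $J$ such that $h=h_J$ satisfies
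\begin{equation*}
\Pr[\mathcal E(\gamma,T)]\le2\Pr[\partial_{U(T)}h(x)=1].
\end{equation*}
By Step 1, the set $U(T)$ determines $f$ on a fixed set of at least $(1-\varepsilon/4)K$ arguments. It therefore takes each value with probability at most $Q^{-(1-\varepsilon/4)K}$. It is also independent of $x$. Hence
\begin{equation}\label{eq:event}
\Pr[\mathcal E(\gamma,T)]\le2Q^{-(1-\varepsilon/4)K}\sum_{|U|=u}\Pr[\partial_Uh(x)=1].
\end{equation}

The function $h$ has a $(d+2,4S;e,K^e)$-circuit. If $\gamma$ is in the upper part, we add to that part $k$ NOT gates, $k$ AND gates and one OR gate, where $k\le S$. Otherwise we build the same gates on top of the inputs of $\gamma$. There are at most $K^e\le S$ of these, and each has an $(e,K^e)$-circuit.

To apply Lemma~\ref{lem:deriv} we need uniform inputs. Let $Q=2^b$, and generate each bit of $x$ as the conjunction of its own block of $b$ uniform bits. Write $z$ for these $Mb$ bits, and let $\tilde h(z)=h(x)$. Then $\tilde h$ has a $(d+2,4S;e+1,K^{e+1})$-circuit. For a set $U$ of size $u$, let $\tilde U$ consist of the first bits of the blocks indexed by $U$. If all other bits of these blocks are $1$, then $\partial_{\tilde U}\tilde h(z)=\partial_Uh(x)$. This condition has probability at least $Q^{-u}$. It is independent of $\partial_Uh(x)$, which depends only on the other blocks. So the sum in (\ref{eq:event}) is at most $Q^uI_u(\tilde h)$.

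Use Lemma~\ref{lem:deriv} with $\ell=\lceil\log(8S(Mb)^u)\rceil=O(K\log K)$. For large $K$ it gives
\begin{equation*}
I_u(\tilde h)\le\bigl(K^{d+5}(\log K)^{O(1)}\bigr)^u\le K^{(d+6)u}.
\end{equation*}
As $Q\le K\le Q^{1/\delta}$ and $u\le2\eta K$, we obtain $Q^uI_u(\tilde h)\le Q^{2(d+7)\eta K/\delta}=Q^{\varepsilon K/4}$. Substituting in (\ref{eq:event}),
\begin{equation*}
\Pr[\mathcal E(\gamma,T)]\le2Q^{-(1-\varepsilon/2)K}.
\end{equation*}

\smallskip
There are at most $SK^e$ gates $\gamma$ and at most $4^K$ sets $T$. Steps 2--4 now yield
\begin{equation*}
1/2\le SK^e\cdot4^K\cdot2Q^{-(1-\varepsilon/2)K}=2K^e\bigl(4Q^{-\varepsilon/2}\bigr)^K.
\end{equation*}
Since $Q\ge K^{\delta}$, this is false for large $K$.
\end{proof}

\section{Finite Structures}

We now turn to logic programs. One difficulty has to be removed first. A sentence of $\DLP_n^{\fn}$ may have visible intensional predicates of large arity, and then (\ref{eq:sm}) quantifies over relations of that arity. So the bound $n$ does not by itself give small circuits. We show that a predicate cannot be intensional if the property leaves it enough freedom.

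Let $\mathcal D$ be a property with a relational vocabulary, and let $P$ be an $m$-ary predicate of this vocabulary. Call $P$ {\em loose} in $\mathcal D$ if, for infinitely many $N$, the other predicates have an interpretation on $[N]$ under which at least a fraction $2^{-N^{m-1}}$ of the interpretations of $P$ give structures in $\mathcal D$.

\begin{lem}\label{lem:loose}
Suppose that $\exists\tau\SM(\Pi)\in\DLP_n^{\fn}$ defines $\mathcal D$ over finite structures. If $P$ is loose in $\mathcal D$ and has arity $m>n$, then $P$ is not intensional in $\Pi$.
\end{lem}

\begin{proof}
Assume that $P$ is intensional. Fix interpretations on $[N]$ of all other symbols, including those in $\tau$. Each relation $R\subseteq[N]^m$ then gives a structure $\A_R$ in which $P$ is interpreted as $R$. Call $R$ {\em good} if
\begin{enumerate}
\item $\Ins(\A_R)$ is a model of $\Pi^{\A_R}$, and
\item for no $\bar a\in R$ is $\Ins(\A_R)-\{P(\bar a)\}$ a model of $\Pi^{\A_R}$.
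\end{enumerate}
If $\A_R$ is a stable model, then $R$ is good. Both conditions are first-order. For the second, substitute $P(\bar z)\wedge\bar z\ne\bar a$ for $P^{\ast}(\bar z)$ in $\varphi^{\ast}$, and remove the stars from the other predicates. So goodness is decided by an $(e,N^e)$-circuit, with $e$ depending only on $\Pi$.

The good relations form a scattered set. Otherwise $R$ and $R'=R-\{\bar a\}$ are both good for some $\bar a\in R$. The predicate $P$ occurs only negated in the literals that are tested when a reduct is formed, so $\Pi^{\A_R}\subseteq\Pi^{\A_{R'}}$. By condition 1 for $R'$, the set $\Ins(\A_R)-\{P(\bar a)\}$ is then a model of $\Pi^{\A_R}$. This contradicts condition 2 for $R$.

There are $2^{O(N^n\log N)}$ interpretations of $\tau$. By Lemma~\ref{lem:scattered}, the fraction of interpretations of $P$ that give structures in $\mathcal D$ is therefore at most
\begin{equation*}
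2^{O(N^n\log N)-N^m/(\log N)^{O(1)}}.
\end{equation*}
As $n<m$, this is below $2^{-N^{m-1}}$ for all large $N$. So $P$ is not loose.
\end{proof}

Our first separation shows that no bound on the auxiliary arity suffices to eliminate disjunction. Let $m\ge2$. The program $\Pi_m$ has four input predicates: an $m$-ary $R$, a binary $\textsc{succ}$, and unary $\textsc{first}$ and $\textsc{last}$. Its set $\tau_m$ of intensional predicates consists of a proposition $W$ and unary predicates $T_i,F_i$ for $0\le i<m$. For each such $i$ it has the rules
\begin{gather}
T_i(x)\vee F_i(x),\qquad\textsc{first}(x)\rightarrow T_i(x),\qquad\textsc{last}(x)\rightarrow F_i(x),\label{eq:guess}\\
W\rightarrow T_i(x),\qquad W\rightarrow F_i(x),\qquad\neg W\rightarrow\bot.\label{eq:sat}
\end{gather}
Let $\bar x=x_1\cdots x_{m-1}$, and let $\beta$ abbreviate
\begin{equation*}
\textsc{succ}(y,y')\wedge\bigwedge_{i=1}^{m-1}\bigl[T_i(x_i)\wedge\textsc{succ}(x_i,x_i')\wedge F_i(x_i')\bigr].
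\end{equation*}
The remaining rules are
\begin{equation}\label{eq:check}
\begin{aligned}
\beta\wedge R(\bar x,y)\wedge T_0(y)\wedge T_0(y')&\rightarrow W,\\
\beta\wedge R(\bar x,y)\wedge F_0(y)\wedge F_0(y')&\rightarrow W,\\
\beta\wedge\neg R(\bar x,y)\wedge T_0(y)\wedge F_0(y')&\rightarrow W,\\
\beta\wedge\neg R(\bar x,y)\wedge F_0(y)\wedge T_0(y')&\rightarrow W.
\end{aligned}
\end{equation}
Informally, the places where $T_i$ changes to $F_i$, for $i\ge1$, select a row $R(\bar x,\cdot)$. The predicates $T_0$ and $F_0$ try to certify that this row has odd size, and rules (\ref{eq:check}) detect a faulty certificate. Rules (\ref{eq:sat}) use the saturation technique of~\cite{EG95} to demand that every attempt is faulty.

\begin{thm}\label{thm:disj}
Let $m\ge2$. Over finite structures, neither $\exists\tau_m\SM(\Pi_m)$ nor $\SM(\Pi_m)$ is equivalent to a sentence of $\NLP^{\fn}_{m-1}$ or of $\Sigma^{1\fn}_{1,m-1}$.
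\end{thm}

The proof rests on a description of the property $\mathcal D_m$ defined by $\exists\tau_m\SM(\Pi_m)$. Call a structure {\em standard} if its domain is $[N]$ for some $N\ge2$, the predicates $\textsc{succ},\textsc{first},\textsc{last}$ have their usual meanings, and $R\subseteq[N-1]^m$. Its {\em rows} are the sets $\{b\mid R(\bar a,b)\}$ for $\bar a\in[N-1]^{m-1}$.

\begin{lem}\label{lem:rows}
A standard structure is in $\mathcal D_m$ iff all its rows have even size. Moreover, $R$ and $\textsc{succ}$ are loose in $\mathcal D_m$.
\end{lem}

\begin{proof}
By (\ref{eq:sat}), the only expansion that can be stable makes all intensional atoms true. The set of all these atoms is a model of the corresponding reduct, and it is the only model that contains $W$. So a structure is in $\mathcal D_m$ iff rules (\ref{eq:guess}) and (\ref{eq:check}) cannot be satisfied with $W$ false.

Take a standard structure, and suppose that the row at $\bar a$ has odd size. Let $T_i=[a_i]$ for $i\ge1$. Let $T_0$ consist of those $b$ for which the row has an even number of elements smaller than $b$. Let each $F_i$ be the complement of $T_i$. Then (\ref{eq:guess}) holds. The formula $\beta$ forces $\bar x=\bar a$, so every body in (\ref{eq:check}) is false.

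Conversely, suppose that (\ref{eq:guess}) and (\ref{eq:check}) hold with $W$ false. For each $i$, colour every element by one of the predicates $T_i,F_i$ that holds of it, giving $1$ the colour $T_i$ and $N$ the colour $F_i$. For each $i\ge1$, choose $a_i$ of colour $T_i$ such that $a_i+1$ has colour $F_i$. By (\ref{eq:check}), the colouring for $i=0$ changes between $b$ and $b+1$ exactly when $R(\bar a,b)$ holds. It changes an odd number of times, so the row at $\bar a$ has odd size.

For looseness, let $\textsc{first}$ and $\textsc{last}$ hold everywhere. Then (\ref{eq:guess}) forces all $T_i$ and $F_i$ to hold everywhere. If $\textsc{succ}$ is nonempty, some body in (\ref{eq:check}) is true whatever $R$ is. So all such structures are in $\mathcal D_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
Both target classes are closed under existential quantification of $\tau_m$. It thus suffices to show that they do not define $\mathcal D_m$. Identify the standard structures on $[N]$ with the points of $\{0,1\}^M$, where $M=(N-1)^m$. By Lemma~\ref{lem:rows}, those in $\mathcal D_m$ form a scattered set $B$ of density $2^{-(N-1)^{m-1}}$.

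\smallskip
\noindent{\em Claim.} If one of the two classes defines $\mathcal D_m$, then for some constant $e$ the set $B$ is a union of $2^{O(N^{m-1}\log N)}$ sets, each decided by an $(e,N^e)$-circuit.
\smallskip

For $\Sigma^{1\fn}_{1,m-1}$, take one set for each interpretation of the second-order variables. Now let $\exists\sigma\SM(\Pi)\in\NLP^{\fn}_{m-1}$ define $\mathcal D_m$. By Lemmas~\ref{lem:loose} and~\ref{lem:rows}, every intensional predicate of $\Pi$ has arity at most $m-1$. So there are $O(N^{m-1})$ ground intensional atoms.

Each reduct of $\Pi$ is a set of Horn clauses, and a model of such a set is minimal iff all its atoms are derivable. Hence, as in~\cite{Fag94}, $\A$ is stable iff there is a linear order of the ground intensional atoms for which the following holds: $\Ins(\A)$ satisfies $\Pi^{\A}$, and each atom of $\Ins(\A)$ is the head of a rule in $\Pi^{\A}$ whose body consists of earlier atoms of $\Ins(\A)$. For a fixed order and a fixed interpretation of $\sigma$, this is a first-order condition on $R$. There are $2^{O(N^{m-1}\log N)}$ such pairs, which proves the claim.

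Each set in the union is scattered, being a subset of $B$. Lemma~\ref{lem:scattered} gives
\begin{equation*}
2^{-(N-1)^{m-1}}\le2^{O(N^{m-1}\log N)-(N-1)^m/(\log N)^{O(1)}},
\end{equation*}
which is false for large $N$.
\end{proof}

\begin{cor}\label{cor:disj}
$\DLP_n\not\le_{\FIN}\NLP_k^{\fn}$ for all $n,k\ge0$.
\end{cor}

\begin{proof}
The sentence $\SM(\Pi_{k+2})$ has no auxiliary symbols, so it is in $\DLP_n$. Apply Theorem~\ref{thm:disj}.
\end{proof}

\begin{rem}
Theorem 2 of~\cite{ZZ14} is the case $n>1$, $k=2n-1$. In Corollary~\ref{cor:disj} the program depends on $k$. By~\cite[Proposition 5]{ZZ14}, a single disjunctive program that works for all $k$ exists iff $\mathrm{NP}\ne\mathrm{coNP}$.
\end{rem}

Next we consider the opposite direction. Let $n,r\ge1$, let $\bar x,\bar x_1,\dots,\bar x_r$ be disjoint $n$-tuples of variables, and let $R$ now have arity $r(n+1)$. We define two properties by normal programs.

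The property $\textsc{Fun}_{n,r}$ has vocabulary $\{R\}$. Its program has one auxiliary $n$-ary function $f$ and one rule:
\begin{equation*}
\neg R(\bar x_1,f(\bar x_1),\dots,\bar x_r,f(\bar x_r))\rightarrow\bot.
\end{equation*}
It says that, for some $f$, all $r$-tuples of points of the graph of $f$ are in $R$. So $\textsc{Fun}_{n,r}$ is definable in $\NLP_n^{\fn}$ and in $\Sigma^{1\fn}_{1,n}$.

The property $\textsc{Rel}_{n,r}$ has vocabulary $\{R,E\}$, with $E$ binary. Its program has auxiliary predicates $X,X',O$ of arity $n+1$ and the rules
\begin{gather*}
\neg X'(\bar x,y)\rightarrow X(\bar x,y),\qquad\neg X(\bar x,y)\rightarrow X'(\bar x,y),\\
X(\bar x,y)\wedge E(y,z)\rightarrow O(\bar x,z),\qquad\neg O(\bar x,z)\rightarrow\bot,\\
X(\bar x_1,y_1)\wedge\cdots\wedge X(\bar x_r,y_r)\wedge\neg R(\bar x_1,y_1,\dots,\bar x_r,y_r)\rightarrow\bot.
\end{gather*}
The first line chooses an arbitrary relation $X$. The second requires $\forall\bar xz\exists y[X(\bar x,y)\wedge E(y,z)]$, and the third requires $X^r\subseteq R$. So $\textsc{Rel}_{n,r}$ is definable in $\NLP_{n+1}$ and in $\Sigma^1_{1,n+1}$.

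\begin{thm}\label{thm:so}
For all $j,n\ge1$ there is an $r$ such that, over finite structures, $\textsc{Fun}_{n,r}$ is not definable in $\Sigma^1_{j,n}$ and $\textsc{Rel}_{n,r}$ is not definable in $\Sigma^{1\fn}_{j,n}$. In particular,
\begin{equation*}
\Sigma^{1\fn}_{1,n}\not\le_{\FIN}\Sigma^1_{j,n}\qquad\text{and}\qquad\Sigma^1_{1,n+1}\not\le_{\FIN}\Sigma^{1\fn}_{j,n}.
\end{equation*}
\end{thm}

\begin{proof}
Take $r$ from Theorem~\ref{thm:csp} with $d=j$, $\delta=1/(2n+1)$ and $\varepsilon=1/2$.

Let $N$ be a large power of two. On the domain $[N]$, the property $\textsc{Fun}_{n,r}$ is the function $\CSP_r(K,Q)$ with $K=N^n$ and $Q=N$. A definition in $\Sigma^1_{j,n}$ would give, by Proposition~\ref{prop:circ}, a $(j,S;e,K^e)$-circuit with $e$ constant and $\log S=O(N^n)$. But Theorem~\ref{thm:csp} requires $\log S>\frac12N^n\log N$.

Now let $Q$ be a large power of two and $N=Q^2$. Fix $E$ to be an equivalence relation on $[N]$ with $Q$ classes of size $Q$. The relation $X$ must then meet each of the $K=N^nQ=Q^{2n+1}$ sets $\{\bar a\}\times Z$, where $\bar a\in[N]^n$ and $Z$ is a class. These sets partition $[N]^{n+1}$. Shrinking $X$ preserves $X^r\subseteq R$, so we may require that $X$ picks exactly one of the $Q$ points of each set. Thus $\textsc{Rel}_{n,r}$, as a function of $R$, is $\CSP_r(K,Q)$. A definition in $\Sigma^{1\fn}_{j,n}$ would give a $(j,S;e,K^e)$-circuit with $\log S=O(N^n\log N)$. But Theorem~\ref{thm:csp} requires $\log S>\frac14N^{n+1/2}\log N$.
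\end{proof}

\begin{rem}
The circuits are nonuniform, so Theorem~\ref{thm:so} also holds if the competing sentences may use arbitrary built-in relations.
\end{rem}

\begin{rem}
For $n\ge2$, finding one NP property that works for all $j$ would separate NP from logarithmic space. The reason is the classical argument of~\cite{Nep70}. After guessing an order and the bit predicate, one can code the configurations of a logspace machine by tuples of elements. Finitely many binary relations code a sequence of $N$ configurations. Guessing such a sequence and recursively checking all consecutive pairs covers a polynomially long run with a constant number of alternations. So each logspace property is in $\Sigma^1_{j,2}$ for some $j$.
\end{rem}

Lemma~\ref{lem:loose} carries these bounds over to disjunctive programs.

\begin{thm}\label{thm:arity}
$\NLP_n^{\fn}\not\le_{\FIN}\DLP_n$ and $\NLP_{n+1}\not\le_{\FIN}\DLP_n^{\fn}$ for all $n\ge1$.
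\end{thm}

\begin{proof}
Take $r$ from Theorem~\ref{thm:so} with $j=2$. We check that all predicates of the two properties are loose. Let $X=[N]^n\times\{1\}$. A fraction $2^{-N^{rn}}$ of all relations $R$ contain $X^r$, and $rn\le r(n+1)-1$. Each such $R$ gives a structure in $\textsc{Fun}_{n,r}$. Together with $E=[N]^2$, it also gives one in $\textsc{Rel}_{n,r}$. Next let $R$ be the full relation. Then every $E\supseteq\{1\}\times[N]$ gives a structure in $\textsc{Rel}_{n,r}$, and these relations form a fraction $2^{-N}$.

Suppose that a sentence $\exists\tau\SM(\Pi)$ of $\DLP_n^{\fn}$ defines one of the two properties. By Lemma~\ref{lem:loose}, all intensional predicates of $\Pi$ have arity at most $n$. By (\ref{eq:sm}), the sentence is then equivalent to one in $\Sigma^{1\fn}_{2,n}$, and to one in $\Sigma^1_{2,n}$ if $\tau$ has no functions. So Theorem~\ref{thm:so} shows that $\DLP_n$ does not define $\textsc{Fun}_{n,r}$ and that $\DLP_n^{\fn}$ does not define $\textsc{Rel}_{n,r}$.
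\end{proof}

\section{Arbitrary Structures}

A translation that is correct over arbitrary structures is correct over finite ones, so all separations above persist. To complete the comparison we need the familiar simulation of functions by their graphs. We include a proof in order to keep track of arities.

\begin{prop}\label{prop:graph}
$\NLP_n^{\fn}\le\NLP_{n+1}$ and $\DLP_n^{\fn}\le\DLP_{n+1}$ for all $n\ge0$.
\end{prop}

\begin{proof}
We remove one auxiliary function $f$ at a time. Let its arity be $k\le n$. Introduce auxiliary predicates $G,G'$ of arity $k+1$ and $O$ of arity $k$, with the normal rules
\begin{gather*}
\neg G'(\bar x,y)\rightarrow G(\bar x,y),\qquad\neg G(\bar x,y)\rightarrow G'(\bar x,y),\qquad G(\bar x,y)\rightarrow O(\bar x),\\
\neg O(\bar x)\rightarrow\bot,\qquad G(\bar x,y)\wedge G(\bar x,z)\wedge\neg y=z\rightarrow\bot.
\end{gather*}
In each old rule, repeatedly replace an innermost term of the form $f(\bar t)$ by a new variable $y$, and add $\neg G'(\bar t,y)$ to the body.

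The reducts of the new rules and of the rewritten rules share no atoms, so minimality can be checked for each separately. The first check succeeds iff $G$ is the graph of a total function, $G'$ is its complement, and $O$ holds everywhere. In that case the second reduct is the reduct of the old program with $f$ interpreted as this function. Hence the defined property is unchanged.
\end{proof}

Give the classes $\NLP_n$ and $\DLP_n$ the {\em rank} $2n$, and give $\NLP_n^{\fn}$ and $\DLP_n^{\fn}$ the rank $2n+1$.

\begin{thm}\label{thm:all}
Let each of $\Sigma$ and $\Lambda$ be one of the classes $\NLP_n$, $\NLP_n^{\fn}$, $\DLP_n$, $\DLP_n^{\fn}$ for some $n\ge1$. The following are equivalent:
\begin{enumerate}
\item $\Sigma\le\Lambda$;
\item $\Sigma\le_{\FIN}\Lambda$;
\item the rank of $\Sigma$ is at most that of $\Lambda$, and $\Lambda$ allows disjunction if $\Sigma$ does.
\end{enumerate}
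\end{thm}

\begin{proof}
Statement 3 implies 1 by Proposition~\ref{prop:graph} and the syntactic inclusions, and 1 implies 2. Suppose that 3 fails. If $\Sigma$ allows disjunction and $\Lambda$ does not, then 2 fails by Corollary~\ref{cor:disj}. Otherwise $\Sigma$ has a larger rank than $\Lambda$. Let $k$ be the rank of $\Lambda$. Then 2 would place the normal class of rank $k+1$ below the disjunctive class of rank $k$, contrary to Theorem~\ref{thm:arity}.
\end{proof}

\section{Conclusion and Related Work}

Figure~\ref{fig:order} displays Theorem~\ref{thm:all}. Both rows are strict hierarchies, and no position in the lower row reaches even the beginning of the upper one. Consequently, any translation that removes disjunction over finite structures must, in the worst case, use auxiliary symbols whose arity is at least that of the input. Likewise, no general translation can use disjunction to lower the auxiliary arity.

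\begin{figure}[h]
\begin{equation*}
\begin{array}{ccccccccc}
\DLP_1&\longrightarrow&\DLP_1^{\fn}&\longrightarrow&\DLP_2&\longrightarrow&\DLP_2^{\fn}&\longrightarrow&\cdots\\[2pt]
\uparrow&&\uparrow&&\uparrow&&\uparrow&&\\[2pt]
\NLP_1&\longrightarrow&\NLP_1^{\fn}&\longrightarrow&\NLP_2&\longrightarrow&\NLP_2^{\fn}&\longrightarrow&\cdots
\end{array}
\end{equation*}
\caption{Over finite or arbitrary structures, one class translates into another exactly when a directed path leads from the first to the second.}\label{fig:order}
\end{figure}

Our separating properties use input predicates whose arity grows with the parameters. We do not settle whether the rows are strict over one fixed vocabulary, such as that of graphs. Nor do we separate the unions of the two rows, which is the problem of NP versus coNP.

The closest earlier work is that of Zhang and Zhang~\cite{ZZ14}, whose classes we have used. Their factor-two separation rests on the results of~\cite{Ajt83,DLS98}. Eiter, Gottlob and Mannila~\cite{EGM97} determined the expressive power of disjunctive programs without arity bounds. Zhou~\cite{Zho15} separated disjunctive from normal programs when no auxiliary predicates are allowed. Bichler, Morak and Woltran~\cite{BMW16} rewrite ground disjunctive programs into normal programs of bounded arity. This is consistent with Theorem~\ref{thm:disj}, since their rules grow with the instance.

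For second-order logic, Makowsky and Pnueli~\cite{MP96} obtained a proper hierarchy by raising the arity and the number of alternations together, counting first-order alternations as well. In Theorem~\ref{thm:so} the arity rises by one while the number of second-order blocks drops from $j$ to one, and the first-order part is unrestricted.

Theorem~\ref{thm:csp} belongs to a line of bounded-depth lower bounds for finding patterns. It includes the clique bounds of Beame~\cite{Bea90} and Rossman~\cite{Ros08}, and their extensions to hypergraphs and general patterns~\cite{Ama10,LRR17}. Lin~\cite{Lin26} transfers such bounds to problems of fine-grained complexity. Chukhin~\cite{Chu26} shows that exhaustive search is hard to beat in constant depth for hypercliques and orthogonal vectors. His argument, which traces a planted monomial through the circuit, is the closest in method to our proof of Theorem~\ref{thm:csp}.

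\begin{thebibliography}{99}

\bibitem{Ajt83}
M.~Ajtai, \emph{$\Sigma^1_1$-formulae on finite structures}, Annals of Pure and Applied Logic \textbf{24} (1983), 1--48.

\bibitem{Ama10}
K.~Amano, \emph{$k$-Subgraph isomorphism on $\mathrm{AC}^0$ circuits}, Computational Complexity \textbf{19} (2010), 183--210.

\bibitem{Bea90}
P.~Beame, \emph{Lower bounds for recognizing small cliques on CRCW PRAM's}, Discrete Applied Mathematics \textbf{29} (1990), 3--20.

\bibitem{BMW16}
M.~Bichler, M.~Morak, and S.~Woltran, \emph{The power of non-ground rules in answer set programming}, arXiv:1608.01856, 2016.

\bibitem{Chu26}
N.~Chukhin, \emph{Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors}, arXiv:2611.06231, 2026.

\bibitem{DLS98}
A.~Durand, C.~Lautemann, and T.~Schwentick, \emph{Subclasses of binary NP}, Journal of Logic and Computation \textbf{8} (1998), 189--207.

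\bibitem{EG95}
T.~Eiter and G.~Gottlob, \emph{On the computational cost of disjunctive logic programming: propositional case}, Annals of Mathematics and Artificial Intelligence \textbf{15} (1995), 289--323.

\bibitem{EGM97}
T.~Eiter, G.~Gottlob, and H.~Mannila, \emph{Disjunctive datalog}, ACM Transactions on Database Systems \textbf{22} (1997), 364--418.

\bibitem{Fag94}
F.~Fages, \emph{Consistency of Clark's completion and existence of stable models}, Methods of Logic in Computer Science \textbf{1} (1994), 51--60.

\bibitem{FLL11}
P.~Ferraris, J.~Lee, and V.~Lifschitz, \emph{Stable models and circumscription}, Artificial Intelligence \textbf{175} (2011), 236--263.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz, \emph{The stable model semantics for logic programming}, Proceedings of ICLP/SLP, 1988, pp.~1070--1080.

\bibitem{HMS23}
P.~Harsha, T.~Molli, and A.~Shankar, \emph{Criticality of $\mathrm{AC}^0$-formulae}, Proceedings of CCC, 2023; arXiv:2212.08397.

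\bibitem{Has14}
J.~H{\aa}stad, \emph{On the correlation of parity and small-depth circuits}, SIAM Journal on Computing \textbf{43} (2014), 1699--1708.

\bibitem{IMP12}
R.~Impagliazzo, W.~Matthews, and R.~Paturi, \emph{A satisfiability algorithm for $\mathrm{AC}^0$}, Proceedings of SODA, 2012; arXiv:1107.3127.

\bibitem{LRR17}
Y.~Li, A.~Razborov, and B.~Rossman, \emph{On the $\mathrm{AC}^0$ complexity of subgraph isomorphism}, SIAM Journal on Computing \textbf{46} (2017), 936--971.

\bibitem{Lin26}
H.~Lin, \emph{Fine-grained $\mathrm{AC}^0$ lower bounds for $k$-OV, $k$-XOR, and $k$-SUM via colored subgraph isomorphism}, arXiv:2608.08578, 2026.

\bibitem{MP96}
J.~A. Makowsky and Y.~B. Pnueli, \emph{Arity and alternation in second-order logic}, Annals of Pure and Applied Logic \textbf{78} (1996), 189--202.

\bibitem{Nep70}
V.~A. Nepomnja\v{s}\v{c}i\u{\i}, \emph{Rudimentary predicates and Turing calculations}, Soviet Mathematics Doklady \textbf{11} (1970), 1462--1465.

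\bibitem{Ros08}
B.~Rossman, \emph{On the constant-depth complexity of $k$-clique}, Proceedings of STOC, 2008, pp.~721--730.

\bibitem{Ros19}
B.~Rossman, \emph{Criticality of regular formulas}, Proceedings of CCC, 2019.

\bibitem{Tal17}
A.~Tal, \emph{Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$}, Proceedings of CCC, 2017.

\bibitem{ZZ13}
H.~Zhang and Y.~Zhang, \emph{First-order expressibility and boundedness of disjunctive logic programs}, Proceedings of IJCAI, 2013, pp.~1198--1204.

\bibitem{ZZ14}
H.~Zhang and Y.~Zhang, \emph{Expressiveness of logic programs under general stable model semantics}, arXiv:1412.0773, 2014.

\bibitem{Zho15}
Y.~Zhou, \emph{First-order disjunctive logic programming vs normal logic programming}, Proceedings of IJCAI, 2015.

\end{thebibliography}

\end{document}
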